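# Polynomial Smoothed Bounds for the Stabilization of the Multiple Objective Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cayton and Holzer showed that the optimal partition of a time-dependent multiple objective linear program stabilizes if the data are continuous and each of exponentially many determinants is eventually constant or free of zeros. We improve this theorem in two ways. First, a condition on determinants is needed only at times when the program is ill-posed or has a *marginal* variable. For a well-posed limit, the partition stabilizes along every convergent path exactly when the limit has no marginal variable. Second, suppose that the $d$ entries of the data lie in $[-1,1]$, follow any path of length $L$, and all receive independent Gaussian shifts of standard deviation $\sigma\le1$. Then the expected number of changes of the partition is $O((d/\sigma)^{16}L)$, for any number of objectives. This gives a polynomial stabilization time, with high probability, for polynomial data with perturbed coefficients. In the same noise model, the determinants and the efficient faces can need exponential time to stabilize.

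**Keywords:** Multiple objective linear program, asymptotic programming, optimal partition, smoothed analysis

## 1 An Introduction to Asymptotic Optimal Partitions

A multiple objective linear program (MOLP) has the form

$$\min_x\{Cx: Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m,\ C\in\mathbb R^{q\times n}.$$

We regard its data $D=(A,b,C)$ as a point of Euclidean space $\mathbb R^d$, where $d=(m+q)n+m$. A feasible $x$ is *Pareto optimal* if no feasible $x'$ has $Cx'\le Cx$ and $Cx'\ne Cx$. Equivalently, $x$ minimizes $w^TCx$ for some $w>0$ [9]. The *optimal partition* [12] consists of the set

$$B(D)=\{i: x_i>0\text{ for some Pareto optimal }x\}$$

and its complement. If there is no Pareto optimal point, $B(D)$ is empty. The set of variables used by the minimizers for a single weight $w>0$ is called a *sub-partition*. When the data depend on time, the partition *stabilizes* if $B(D(t))$ is constant for large $t$.

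Jeroslow [13] studied the long-run behavior of linear programs whose data are rational functions. Hasfura-Buenaga, Holder, and Stuart [11] proved stabilization for one objective and a larger class of data. Cayton and Holzer [5, Theorem 2.5] extended this to several objectives under what we call the *determinant assumption*. It requires that, after some time $T$, the data be continuous and every subdeterminant of a block matrix built from $[A\ b]$ and $[A^T\ C^T]$ be constant or free of zeros. A later paper [4] derives stabilization from a theorem on asymptotically sign-solvable systems. For smooth data, Thuan and Luc [18] describe the efficient faces locally on an open dense set of parameters.

The argument of [5] waits for all sub-partitions to stabilize. We show that the partition does not have to wait for them. Theorem 2.2 contains the theorem of [5] and also covers programs whose sub-partitions oscillate forever. Our main result, Theorem 2.10, assumes nothing about determinants or continuity. It concerns bounded data of finite variation in which every entry is perturbed by Gaussian noise, and it bounds the expected number of changes by the variation times a fixed polynomial in $m,n,q$ and $1/\sigma$. Continuous data of this kind almost surely satisfy the determinant assumption for some $T$, so the gain there is quantitative. Theorem 4.1 shows that the gain can be exponential.

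The noise model comes from the smoothed analysis of Spielman and Teng [17]. A parametric linear program can have exponentially many breakpoints [15], while smoothed shadow bounds [1, 6, 17] give polynomially many along a segment of objectives. Bounds for Pareto sets of perturbed binary programs [16], and for critical regions of structured multiparametric programs [14], have exponents that grow with the number of objectives or parameters. The point of our bound is that its exponent is absolute. We know of no earlier bound of this kind for the optimal partition.

Several of our tools have precedents. Convex boundaries are used to control ill-posedness in [7], and arguments that vary one variable's coefficients appear in [2]. Gaussians are replaced by log-Lipschitz densities in [6], and typical multipliers and slacks are shown to be not too small in [1]. Counting zeros by the length of a curve follows [8].

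Section 2 proves the two stabilization theorems. Section 3 applies them to an economy with several kinds of labor, and Section 4 gives lower bounds.

## 2 The Main Result

We first locate the data at which the partition can change, and then bound the surface area of that set.

Write $[n]=\{1,\dots,n\}$. Let $G=\binom AC$ have columns $g_j=(a_j,c_j)$. Put $a_0=-b$ and $\hat A=[a_0\ a_1\cdots a_n]$. For $J\subseteq[q]$ and $S\subseteq[n]$, the submatrix $G_{J,S}$ has columns $S$, all rows of $A$, and rows $J$ of $C$. A *minor* is the determinant of a square submatrix of $\hat A$ or $G$, with submatrices of $A$ counted once.

A *dependence* is a nonzero $\hat x=(x_0,x)\ge0$ with $\hat A\hat x=0$. A *multiplier* is a vector $u=(v,w)\in\mathbb R^m\times\mathbb R^q$ with $w\ge0$, $w\ne0$ and $u^TG\ge0$. Put

$$J(u)=\operatorname{supp}w,\qquad S(u)=\{j\in[n]:u^Tg_j=0\}.$$

The multiplier is *tight on* $X\subseteq\{0,\dots,n\}$ if $X\setminus\{0\}\subseteq S(u)$. A *pair* is a dependence together with a multiplier that is tight on its support. By duality, a feasible $x$ minimizes $w^TCx$ exactly when $(1,x)$ forms a pair with some $(v,w)$, and that multiplier then forms a pair with every minimizer. Hence

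$$i\in B(D)\iff\text{some pair has }x_0>0,\ x_i>0,\ w>0.\tag{1}$$

Variable $i$ *breaks even* if some pair has $i\in S(u)$. It is *dispensable* if for every feasible $x$ there is a feasible $x'$ with $x'_i=0$ and $Cx'\le Cx$. It is *marginal* if it has both properties. Directly from the definition,

$$\text{if $i$ is dispensable and $\epsilon>0$, then $i\notin B$ after $\epsilon\mathbf 1$ is added to $c_i$.}\tag{2}$$

The data are *ill-posed* if the origin is on the boundary of one of

$$Q_1=\operatorname{conv}\{a_0,\dots,a_n\},\quad Q_2=\operatorname{conv}\{a_1,\dots,a_n\},\quad Q_3=\operatorname{conv}\{g_1,\dots,g_n\}+(\{0\}\times\mathbb R^q_+),$$

and *well-posed* otherwise. For example, they are well-posed if $A$ has rank $m$ and the feasible region is bounded and contains a positive point. The data are *critical* if they are ill-posed or have a marginal variable. Let $\Sigma$ be the set of critical data.

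**Lemma 2.1.** *Let $D$ be well-posed. Then $B$ is constant near $D$ if and only if no variable is marginal.*

*Proof.* Let $i$ be marginal. By (2), there are arbitrarily close data with $i\notin B$. Take a pair with $i\in S(u)$, put $\hat x'=\hat x+\epsilon(e_0+e_i)$ and $w'=w+\epsilon\mathbf 1$, and define

$$\hat A'=\hat A-\frac{\hat A\hat x'\hat x'^T}{\|\hat x'\|^2},\qquad C'=C+\frac{w'(u^TG-v^TA'-w'^TC)}{\|w'\|^2}.$$

Then $\hat A'\hat x'=0$ and $(v,w')^TG'=u^TG$, so $i\in B(D')$ by (1). Since $D'\to D$ as $\epsilon\to0$, the partition is not locally constant.

For the converse, note that $B=\emptyset$ near $D$ if $0\notin Q_1$ or $0\in\operatorname{int}Q_3$, since nearby data then have no dependence or no multiplier. So assume $0\in\operatorname{int}Q_1$ and $0\notin Q_3$. Then $A$ has rank $m$, there is a positive feasible point, and separation gives $u^*=(v^*,w^*)$ with $w^*\ge0$ and $u^{*T}G>0$. Let $D^k\to D$.

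Suppose $i\notin B(D^k)$ for all $k$. By the rank condition and the positive point, every feasible $x$ is a limit of points $x^k$ feasible for $D^k$. The feasible points $y$ of $D^k$ with $C^ky\le C^kx^k$ satisfy

$$u^{*T}G^ky\le v^{*T}b^k+w^{*T}C^kx^k,$$

so they are uniformly bounded for large $k$. One that minimizes $\mathbf 1^TC^ky$ is Pareto optimal and therefore has $y_i=0$. Passing to a limit shows that $i$ is dispensable for $D$.

Suppose instead that $i\in B(D^k)$ for all $k$. Normalize the pairs in (1) and pass to a limit $(\hat x,u)$. Both vectors are nonzero, and $u^TGx=u^Tg_i=0$. If $w=0$, then $v\neq0$, $v^TA\ge0$ and $x_0v^Tb=0$. This puts the origin on $\partial Q_1$ if $x_0>0$ and on $\partial Q_2$ if $x_0=0$. Hence $w\ne0$, and $i$ breaks even.

If $B$ is not constant near $D$, then both kinds of sequence exist for some $i$, and that variable is marginal. □

**Assumption A.** *The data are continuous on $[T,\infty)$. Whenever $t_0\ge T$ and $D(t_0)$ is critical, every minor that vanishes at $t_0$ vanishes for all $t\ge T$ near $t_0$.*

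The determinant assumption implies this condition at every $t_0$, critical or not.

**Theorem 2.2.** *(a) Under Assumption A, the optimal partition is constant on $[T,\infty)$.*

*(b) Let $D_\infty$ be well-posed. The partition stabilizes for every function $D(t)\to D_\infty$ if and only if $D_\infty$ has no marginal variable.*

*Proof.* The signs of the subdeterminants of a real matrix determine which sign patterns occur in its kernel and in its row space [3, Chapter 3]. Apply this to $\hat A$ and to $[\,G\ \binom0I\,]$. By (1), the signs of the minors determine $B(D)$. Under Assumption A, $B(D(t))$ is therefore locally constant at critical times, and Lemma 2.1 covers all other times. This proves (a).

Sufficiency in (b) is Lemma 2.1. If $i$ is marginal, take data converging to $D_\infty$ that alternately have $i\in B$ and $i\notin B$, and join them by segments. □

For an example, minimize $(x_1,-x_1)$ subject to $x_1+x_2=1$, $x_1+x_3=1+(\sin t)/t$ and $x\ge0$, for $t\ge2$. The data are well-posed and no variable is dispensable, so Assumption A holds. The determinant assumption fails, and the sub-partitions $\{1,2\}$ and $\{1,3\}$ alternate forever.

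We now turn to the number of changes.

**Assumption B.** *On an interval $I$,*

$$D(t)=\bar D(t)+\sigma\sum_{j=0}^hf_j(t)\,\Xi_j .$$

*Here $0<\sigma\le1$, the functions $\bar D$ and $f$ are nonrandom, the entries of $\bar D(t)$ lie in $[-1,1]$, $f(t)$ is a unit vector, and the $\Xi_j$ are independent standard Gaussian vectors in $\mathbb R^d$.*

The basic case is a single shift, $D(t)=\bar D(t)+\sigma\Xi$. Let $L(I)$ be the Euclidean total variation of $(\bar D,\sigma f)$ on $I$. Let $\operatorname{ch}(I)$ be the supremum of the numbers $k$ for which there are $t_0<\dots<t_k$ in $I$ with consecutive partitions different.

The set $\Sigma$ is spread over exponentially many hypersurfaces, so we cannot add their areas. Instead we find families of lines that meet the relevant part of $\Sigma$ at most twice. This bounds the area where the lines cross at a reasonable angle. Elsewhere, either one column operation improves the angle, or there are about as many unusually small quantities as there are objectives in use. The second event is rare enough to offset the number of faces involving that many objectives.

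The zero set of a minor is a *wall*. Data are *generic* if no minor vanishes and *simple* if exactly one does. The minors are pairwise nonproportional irreducible polynomials, so almost every point of a wall is simple with respect to the Hausdorff measure $\mathcal H=\mathcal H^{d-1}$. A multiplier is *regular* if $G_{J(u),S(u)}$ has independent columns.

**Lemma 2.3.** *(a) Suppose at most one minor vanishes, and a submatrix $M$ of $\hat A$ or $G$ has nonzero left and right null vectors $p$ and $z$. Then $M$ is square of corank one, and the wall $\det M=0$ has unit normal $\nu=pz^T/(\|p\|\|z\|)$, placed in the positions of $M$.*

*(b) Suppose no minor involving $C$ vanishes, a multiplier $u$ is tight on $X$, and $A_{X\setminus\{0\}}$ has rank $m$. Then some regular multiplier $u'$ is tight on $X$ and has $J(u')\subseteq J(u)$ and $|S(u')|=m+|J(u')|-1$.*

*(c) If a dependence has support $X$ and $\hat A_X$ has rank $m$, then for every $j$ some dependence has support $X\cup\{j\}$.*

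*Proof.* (a) All maximal minors of $M$ vanish, so there is only one. The smaller minors are nonzero, so the cofactor matrix is a nonzero multiple of $pz^T$.

(b) Consider the cone of all $(v,w)$ with $w\ge0$ supported in $J(u)$ and $(v,w)^TG\ge0$, with equality on $X\setminus\{0\}$. In this cone $w=0$ forces $v=0$, so it is pointed. An extreme ray is generated by a multiplier $u'$ for which $G_{J(u'),S(u')}$ has rank $m+|J(u')|-1$. If this matrix had more columns than its rank, a minor involving $C$ would vanish.

(c) For $j\notin X$, give $x_j$ a small positive value and correct the coordinates in $X$. □

**Lemma 2.4.** *Let $i$ be dispensable.*

*(a) For $k\in[n]\setminus\{i\}$ and $s\ge0$, it remains dispensable after $g_i\mapsto g_i+sg_k$, and also after $g_k\mapsto g_k+sg_i$.*

*(b) If the data are well-posed, no pair with a regular multiplier has $x_i>0$.*

*Proof.* (a) A feasible point $x$ of the new program gives a feasible point of the old one with the same objective values, namely $x+sx_ie_k$ or $x+sx_ke_i$. Let $x'$ be an old feasible point that is at least as good and has $x'_i=0$. For the first operation, $x'$ serves in the new program too. For the second, $x''=x'-sx'_ke_i$ satisfies the new equations, is at least as good as $x$, and is nonnegative except that $x''_i\le0$. Take a point of the segment $[x,x'']$ with $i$th coordinate zero.

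(b) Suppose such a pair exists, and add a small $\epsilon\mathbf 1$ to $c_i$. By regularity, the new data have a multiplier $u'$ near $u$ with $S(u')=S(u)$ and $w'>0$. If $x_0>0$, then (1) contradicts (2). If $x_0=0$, the program is still feasible, because $0\in Q_1$ and so $0\in\operatorname{int}Q_1$. The weight $w'$ then has a minimizer $x^*$, and $x^*+x$ is another minimizer. This again contradicts (2). □

For nonempty $J\subseteq[q]$, $S\subseteq[n]$ and $F\subseteq\{0,\dots,n\}$, define

$$\begin{aligned}W_{J,S}&=\{D: b\in\operatorname{cone}A_S,\text{ and some multiplier with }J(u)=J\text{ is tight on }S\},\\ V_{J,F}&=\{D:\text{some pair has }\operatorname{supp}\hat x=F\text{ and }J(u)\subseteq J\}.\end{aligned}$$

If $|S|=m+|J|$, then $W_{J,S}$ lies in the *dual wall* $\det G_{J,S}=0$. If $|F|=m$, then $V_{J,F}$ lies in the *primal wall* $\det\hat A_F=0$.

**Lemma 2.5.** *Suppose $D$ is well-posed, $i$ is marginal, and at most one minor vanishes. Then $D$ is simple and has one of two types.*

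- *Dual type: $D\in W_{J,S}$ with $|S|=m+|J|$ and $i\in S$. Some $R\subseteq S$ has $|R|=|J|$ and $b\in\operatorname{cone}A_{S\setminus R}$.*
- *Primal type: some pair has support $F$ with $|F|=m$ and a regular multiplier $u$. The set $R=S(u)\setminus F$ contains $i$, and $|J(u)|\in\{|R|,|R|+1\}$.*

*Proof.* Take a pair with $i\in S(u)$ and support $X$. If $u$ is not regular, Lemma 2.3(a) shows that $\det G_{J(u),S(u)}$ is the vanishing minor. Then $\hat A_X$ has no left null vector, and Lemma 2.3(c) with $j=0$ gives $b\in\operatorname{cone}A_{S(u)}$. Carathéodory's theorem supplies $R$.

If $u$ is regular, Lemmas 2.4(b) and 2.3(c) show that $i\notin X$ and that $\hat A_X$ has rank less than $m$. So $F=X$ has $m$ elements, and $\det\hat A_F$ is the vanishing minor. Minors using column $i$ are nonzero, so Lemma 2.3(b) applies to $F\cup\{i\}$ and gives the required multiplier. □

We call any set $R$ as in Lemma 2.5 a *spare set*. At a simple point of a dual wall, let $z$ be the right null vector of $G_{J,S}$. At a simple point of a primal wall, let $p$ be a unit left null vector of $\hat A_F$. Define, respectively,

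$$\theta_k=|z_k|/\|z\|_\infty\quad(k\in S),\qquad\qquad\theta_k=|p^Ta_k|/\|D\|\quad(k\in[n]\setminus F).$$

For $a_k\neq0$, let $\mathbf e^k(D)$ be the unit vector in the direction that subtracts $g_k$ from every other $g_j$ and subtracts $a_k$ from $a_0$. Suppose a simple point of a primal wall has a dependence with support $F\not\ni k$. Lemma 2.3(a) and $\|\hat x\|_1\ge\|\hat x\|$ give

$$|\langle\nu,\mathbf e^k\rangle|\ge\theta_k/\sqrt n.\tag{3}$$

After any positive step along $\mathbf e^k$ there is a dependence with support $F\cup\{k\}$. A multiplier tight at $k$ remains a multiplier with the same set $S(u)$, and it remains regular if it was regular.

Put $\Lambda=100d/\sigma$ and $\eta=1/\Lambda$. A positive continuous probability density $\psi$ on $\mathbb R^d\setminus\{0\}$ is *admissible* if $\psi(D')/\psi(D)\in[\frac12,2]$ whenever $\|D'-D\|\le4\eta\|D\|$. For admissible $\psi$ put

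$$P(E)=\int_E\psi\,dD,\qquad\mu(W)=\int_W\|D\|\,\psi(D)\,d\mathcal H .$$

All sets to which we apply these measures are semialgebraic. The symbol $\lesssim$ hides absolute constants only. We use the area and coarea formulas [10, Section 3.2].

**Lemma 2.6.** *(a) If $\Phi$ is linear and within $\eta$ of the identity in operator norm, then $\mu(W)\lesssim\mu(\Phi W)$.*

*(b) Let $\mathbf e$ be a constant unit vector or one of the fields $\mathbf e^k$. Let $W$ be a set of simple points on which $|\langle\nu,\mathbf e\rangle|\ge\alpha>0$. Suppose almost every line $D+\mathbb R\mathbf e(D)$ meets $W$ at most twice, and $D+s\mathbf e(D)\in E$ for all $D\in W$ and $s>0$. Then $\mu(W)\le4\Lambda P(E)/\alpha$.*

*Proof.* (a) The map shrinks $\mathcal H$ by at most the factor $(1-\eta)^{d-1}\ge\frac12$, and it changes the weight by a bounded factor.

(b) For $D\in W$ on a line $\ell$,

$$\|D\|\psi(D)\le2\Lambda\int_0^{\eta\|D\|}\psi(D+s\mathbf e)\,ds\le2\Lambda\int_{\ell\cap E}\psi .$$

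By the coarea formula, $\int_W|\langle\nu,\mathbf e\rangle|\,d\mu$ is the integral over the lines of $\sum_{D\in W\cap\ell}\|D\|\psi(D)$, which is at most $4\Lambda P(E)$. For $\mathbf e^k$, first slice by the value of $g_k$. The field is tangent to each slice and constant on it. □

A minor is affine in each entry, so part (b) with the coordinate directions shows that every wall has finite measure.

**Lemma 2.7.** *Let $0<\delta\le\eta^2$, and let $U_R$ be the set of simple points of the wall in question at which $\theta_k\le\delta$ for all $k\in R$.*

*(a) If $|S|=m+|J|$ and $R\subseteq S$, then $\mu(W_{J,S}\cap U_R)\lesssim n(4\delta\Lambda^2)^{|R|}\mu(W_{J,S})$.*

*(b) If $|F|=m$ and $R\subseteq[n]\setminus F$, then $\mu(V_{J,F}\cap U_R)\lesssim(4\delta\Lambda^2)^{|R|}\mu(V_{J,F})$.*

*Proof.* (a) Fix $l\in S\setminus R$ and consider the part where $\theta_l=1$. For $s\in[0,\eta^2]^R$, the operation $g_l\mapsto g_l-\sum_{k\in R}s_kg_k$ is within $\eta$ of the identity. It preserves the multiplier and enlarges $\operatorname{cone}A_S$, so it maps $W_{J,S}$ into itself. It preserves the rank of $G_{J,S}$ and shifts $z_R/z_l$ by $s$. As $s$ runs over a grid of spacing $3\delta$, we obtain at least $(\eta^2/3\delta)^{|R|}$ disjoint images. Apply Lemma 2.6(a) and sum over $l$.

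(b) The wall is the product of a hypersurface in the entries of $\hat A_F$ with the space of the other entries. Fix $\hat A_F$, $p$, and all remaining orthogonal coordinates except $y=(p^Ta_k)_{k\in R}$. Let $\rho^2=\|D\|^2-\|y\|^2$. In this slice, $U_R$ lies in the cube $[-2\delta\rho,2\delta\rho]^R$.

Suppose this cube contains a point of $V_{J,F}$ with multiplier $(v,w)$, and choose a sign so that $\pm v^Tp\ge0$. Adding nonnegative multiples of $\pm p$ to the columns $a_k$, $k\in R$, preserves the pair. So the slice of $V_{J,F}$ contains a cube of side $\eta^2\rho$ with a corner at that point. Both cubes are within $3\eta\rho$ of $y=0$, so the weight varies on them by a bounded factor. Compare their volumes and integrate over the slices. □

**Lemma 2.8.** *There is an absolute constant $K_0\geq1$ such that, with $\kappa=K_0\Lambda^6$ and $|J|=r$,*

$$\sum_{|S|=m+r}\mu(W_{J,S})\le\kappa^r,\qquad\sum_{|F|=m,\ [n]\not\subseteq F}\mu(V_{J,F})\le\kappa^r .$$

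*Proof.* Let $\mathcal D_r$ be the supremum of the first sum over all admissible $\psi$ and all $J$ of size $r$. Let $\mathcal F_r$ be the corresponding supremum of $\sum_{|S|=m+r-1}P(W_{J,S})$. If $D\in W_{\{k\},S}$ is generic and $|S|=m$, then $S$ is the support of the unique minimizer of objective $k$. Hence $\mathcal F_1\le1$.

*Step 1: $\mathcal D_r\lesssim\Lambda^5\mathcal F_r$.* Let $|S|=m+r$. The map $G_S\mapsto G_S(I-\frac\eta n\mathbf 1\mathbf 1^T)$ preserves the multiplier. It turns a nonnegative solution of $A_Sx=b$ into a nonnegative solution $x'$ with $x'=x+\frac\eta n(\mathbf 1^Tx')\mathbf 1$. By Lemma 2.6(a), it suffices to measure the simple points of $W_{J,S}$ that have a solution with $\min_jx_j\ge\frac\eta n\max_jx_j>0$.

At such a point choose $j$ maximizing $|z_j|/x_j$. Then $\theta_j\ge\eta/n$, and $x-(x_j/z_j)z\ge0$ shows that $b\in\operatorname{cone}A_{S\setminus\{j\}}$. By Lemma 2.3(a), one of the $2(m+q)$ signed coordinate directions in column $j$ increases $u^Tg_j$ and has $|\langle\nu,\mathbf e\rangle|\ge\eta/(n\sqrt d)$. The half-line in this direction lies in $W_{J,S\setminus\{j\}}$, and the whole line meets this wall only once. Apply Lemma 2.6(b). Each set $S\setminus\{j\}$ arises at most $n$ times, so

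$$\mathcal D_r\lesssim n(m+q)\,\Lambda^2n\sqrt d\;\mathcal F_r\le\Lambda^5\mathcal F_r .$$

*Step 2: $\mathcal F_{r+1}\le\frac\pi2\mathcal D_r$.* Fix $k\in J$ and $l\notin J$. Let $O_\beta$ rotate rows $k,l$ of $C$ so that the new row $k$ is $\cos\beta$ times row $k$ plus $\sin\beta$ times row $l$. If $D\in W_{J\cup\{l\},S}$ and $\tan\beta=w_l/w_k$, then $O_\beta D\in W_{J,S}$. For $|S|=m+r$, the map $(\beta,D)\mapsto O_\beta^{-1}D$ on $[0,\frac\pi2]\times W_{J,S}$ has Jacobian at most $\|D\|$. Therefore

$$P(W_{J\cup\{l\},S})\le\int_0^{\pi/2}\!\!\int_{W_{J,S}}\|D\|\,\psi(O_\beta^{-1}D)\,d\mathcal H\,d\beta .$$

Each rotated density is admissible, so summing over $S$ proves the step.

The two steps give $\mathcal F_r\le(K_1\Lambda^5)^{r-1}$ and $\mathcal D_r\le(K_1\Lambda^5)^r$ for an absolute $K_1\geq1$.

*Step 3: the second sum.* Fix $l\in[n]\setminus F$. By Lemma 2.7(b), $\theta_l\gtrsim\eta^2$ on at least half of the measure of $V_{J,F}$. On this part, add $\frac\eta n\sum_{j\in[n]\setminus F}g_j$ to every $g_k$ with $k\in[n]\setminus F$. Lemma 2.6(a) applies, the pair is preserved, and still $\max_k\theta_k\gtrsim\eta^2$. The slacks $s_k=u^Tg_k$ of these columns now satisfy $\min s_k\ge\frac\eta{2n}\max s_k$.

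Choose $k$ maximizing $\theta_k/s_k$, or maximizing $\theta_k$ if all these slacks vanish. Then $\theta_k\gtrsim\eta^3/n$, and $u-(s_k/p^Ta_k)(p,0)$ is a multiplier tight on $F\cup\{k\}$. The half-line along $\mathbf e^k$ thus lies in $V_{J,F\cup\{k\}}$. Along the whole line $\det\hat A_F$ is affine and nonconstant. By (3) and Lemma 2.6(b),

$$\sum_F\mu(V_{J,F})\lesssim(m+1)n^{3/2}\Lambda^4\sum_{|X|=m+1}P(V_{J,X})\le\Lambda^6\sum_{|X|=m+1}P(V_{J,X}).$$

If $D\in V_{J,X}$ is generic, Lemma 2.3(b) and (c) put $D$ in some $W_{J',S}$ with $J'\subseteq J$, $|S|=m+|J'|-1$ and $X\subseteq S\cup\{0\}$. The set $X$ is obtained from $S\cup\{0\}$ by deleting $|J'|-1$ elements. The last sum is therefore at most $2^r((n+1)K_1\Lambda^5)^{r-1}\le2(K_1\Lambda^6)^{r-1}$. □

These bounds are exponential in $r$. The next lemma removes that dependence for the critical set.

**Lemma 2.9.** *The set $\Sigma$ lies in the union of the walls, and $\mu(\Sigma)\lesssim\Lambda^{15}$.*

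*Proof.* *Ill-posed data.* Suppose $0\in\partial Q$, where $Q$ is $Q_1$, $Q_2$ or $Q_3$. Take $p\ne0$ with $p^Ty\ge0$ on $Q$, and take convex weights $\lambda$, with support $X$, from a representation of the origin. Then $p$ and $\lambda$ restrict to nonzero left and right null vectors of $\hat A_X$ in the first two cases. In the third case the same holds for $G_{J,X}$, where $p=(v,w)$ and $J=\operatorname{supp}w$ may be empty. So $D$ lies on a wall.

Choose a row in which $p$ has its largest absolute entry. Let $\mathbf e$ increase equally all entries of that row of the matrix $\hat A$, $A$ or $G$ that defines $Q$. At simple points, $|\langle\nu,\mathbf e\rangle|\ge((m+q)(n+1))^{-1/2}$. Motion along $\mathbf e$ translates $Q$, and almost every line in a given direction meets the boundary of a convex set at most twice. Fubini's theorem and Lemma 2.6(b), with $E=\mathbb R^d$, show that the ill-posed data have measure $\lesssim\Lambda^3$.

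By Lemma 2.5 the other critical data also lie on walls. Fix $i$, and consider the simple, well-posed data at which $i$ is marginal. Put

$$\delta=1/(8\Lambda^3\kappa).$$

Call such a point *steep* if $\theta_i\ge\eta\delta/4$. Call it *movable* if it is not steep and $\theta_k>\delta$ for some $k$ in some spare set; then $k\ne i$. Call the remaining points *flat*.

*Steep points of primal type.* A line along $\mathbf e^i$ contains at most one such point. Indeed, at every point beyond one of them there is a pair with $x_i>0$ and a regular multiplier, so Lemma 2.4(b) excludes a second. By (3) and Lemma 2.6(b), these points have measure $\lesssim\Lambda^3/\delta$.

*Steep points of dual type.* Fix all data except $g_i$, and suppose that the program $D'$ obtained by deleting column $i$ is generic. This holds for almost every choice. Let $Y$ be the set of multipliers of $D'$ that form a pair with some feasible point of $D'$, and put

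$$Y^*=\{g:u^Tg\ge0\text{ for all }u\in Y\}.$$

We claim that $g_i\in\partial Y^*$ at every point of dual type.

Let $(v,w)\in Y$ form a pair with $(1,x')$. Since $i$ is dispensable, $x'$ also minimizes $w^TCx$ for $D$, so it forms a pair with a multiplier $(\tilde v,w)$ of $D$. By genericity the columns of $A$ on the support of $x'$ have rank $m$, so $\tilde v=v$. This shows $g_i\in Y^*$. Next, the multiplier $u$ witnessing $D\in W_{J,S}$ forms a pair with a feasible point. Dispensability gives a minimizer for its weight with $x_i=0$, so $u\in Y$. Since $u^Tg_i=0$, the claim follows.

Almost every coordinate line in column $i$ therefore contains at most two points of dual type. At a steep point, one of these $m+q$ directions has $|\langle\nu,\mathbf e\rangle|\ge\eta\delta/(4\sqrt d)$. By Lemma 2.6(b), these points have measure $\lesssim\Lambda^4/\delta$.

*Movable points.* Fix $k$ and the type. For primal type, apply $g_i\mapsto g_i+\eta g_k$. Both columns are tight and outside $F$, so the pair survives, and $p^Ta_i$ changes by $\eta p^Ta_k$. For dual type, apply $g_k\mapsto g_k+\eta g_i$. Since $b\in\operatorname{cone}A_{S\setminus\{k\}}$, the image stays in $W_{J,S}$, and $z_i$ changes by $-\eta z_k$.

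In both cases $i$ still breaks even, and it is still dispensable by Lemma 2.4(a). If the image is simple, it has $\theta_i\ge\frac12\cdot\frac34\eta\delta$. Outside a null set, the image is thus steep or ill-posed. Lemma 2.6(a), summed over $k$, bounds the measure of the movable points by $O(\Lambda^5/\delta)$.

*Flat points.* Each lies in $W_{J,S}\cap U_R$ with $|J|=|R|$, or in $V_{J,F}\cap U_R$ with $|J|\in\{|R|,|R|+1\}$ and $i\notin F$. In both cases $r=|R|\ge1$. There are at most $n^r$ choices of $R$ and $q^{|J|}$ choices of $J$ of each size. By Lemmas 2.7 and 2.8, the flat points have measure

$$\lesssim(n+q\kappa)\sum_{r\ge1}(4\delta\Lambda^2nq\kappa)^r\le n+q\kappa\lesssim\Lambda^7 .$$

Summing over $i$ gives $\mu(\Sigma)\lesssim\Lambda^6/\delta\lesssim\Lambda^{15}$. □

**Theorem 2.10.** *There is an absolute constant $K$ such that, under Assumption B and for all $m,n,q$,*

$$\mathbb E\operatorname{ch}(I)\le K(d/\sigma)^{16}L(I).$$

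*In particular, if $I=[t_0,\infty)$ and $L(I)<\infty$, the optimal partition stabilizes almost surely. For $t\ge t_0$, it is constant on $[t,\infty)$ with probability at least $1-K(d/\sigma)^{16}L([t,\infty))$.*

*Proof.* We first bound the Gaussian area of $\Sigma$. Let $\phi_t$ be the density of $D(t)$, write $\bar D=\bar D(t)$, and put $\rho=\|D-\bar D\|/\sigma$. Consider the Student density

$$\chi(D)=\frac{\Gamma(d)}{\Gamma(d/2)(\pi d\sigma^2)^{d/2}}\,(1+\rho^2/d)^{-d}.$$

The ratio $\phi_t/\chi$ is largest at $\rho^2=d$, where Stirling's formula bounds it by $\sqrt2e^{1/(6d)}\le2$. Since $\|D\|\le\sqrt d+\sigma\rho$, we have $\|D\|\,\|\nabla\log\chi\|\le3d/\sigma$. By the rearrangement inequality and $d\ge3$,

$$\zeta:=\int\frac{\chi}{\|D\|}\le\int\frac{\chi}{\|D-\bar D\|}=\frac{\Gamma(\frac{d-1}2)\Gamma(\frac{d+1}2)}{\sigma\sqrt d\,\Gamma(\frac d2)^2}\le\frac1\sigma .$$

The density $\psi=\chi/(\zeta\|D\|)$ satisfies $\|D\|\,\|\nabla\log\psi\|\le4d/\sigma$, so it is admissible. Lemma 2.9 gives

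$$\int_\Sigma\phi_t\,d\mathcal H\le2\zeta\mu(\Sigma)\lesssim(d/\sigma)^{16}.\tag{4}$$

Now assume $0<L(I)<\infty$, as the other cases are trivial. We may take $h\ge1$ by appending a zero coordinate to $f$. Parametrize the path by its variation, and fill each jump with a segment for $\bar D$ and a great-circle arc for $f$. This cannot decrease $\operatorname{ch}$. It makes $(\bar D,\sigma f)$ a $\frac\pi2$-Lipschitz function on an interval of length $L(I)$. By Lemma 2.1, a closed time interval whose endpoints have different partitions contains a critical time. Hence

$$\operatorname{ch}(I)\le2\,\#\{t:D(t)\in\Sigma\}.$$

On short intervals, complete $f(t)$ to a Lipschitz orthonormal frame. Let $H(t)\in\mathbb R^{hd}$ collect the components of $\Xi=(\Xi_0,\dots,\Xi_h)$ along the other frame vectors. Then $H(t)$ is standard Gaussian and independent of $D(t)$, and $(t,D,H)$ determines $\Xi$. Restricted to $D\in\Sigma$, the map $(t,D,H)\mapsto\Xi$ has Jacobian $\sigma^{-d}|\langle\nu,\dot D\rangle|$, where $\dot D=\bar D'+\sigma\sum_jf_j'\Xi_j$. Because $f'\perp f$, this velocity depends only on $t$ and $H$. The area formula yields

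$$\mathbb E\,\#\{t:D(t)\in\Sigma\}=\int\!\!\int_\Sigma\mathbb E|\langle\nu,\dot D(t)\rangle|\;\phi_t\,d\mathcal H\,dt .$$

The inner expectation is at most $(\|\bar D'\|^2+\sigma^2\|f'\|^2)^{1/2}\le\pi/2$, so (4) proves the bound. Finitely many changes imply stabilization, and the last assertion is Markov's inequality. □

**Corollary 2.11.** *Let $D(t)=\sum_{j=0}^h(\bar D_j+\sigma\Xi_j)t^j$, where $h\ge1$, $0<\sigma\le1$, the entries of each $\bar D_j$ lie in $[-1,1]$, and the $\Xi_j$ are as in Assumption B. Put $\Pi=K'h^9(d/\sigma)^{17}$ for a suitable absolute constant $K'$. Then $\mathbb E\operatorname{ch}([0,\infty))\le2\Pi$. For $t\ge1$, the partition is constant on $[t,\infty)$ with probability at least $1-\Pi/t$.*

*Proof.* Positive scaling of the data preserves $B$. Let $f(t)$ be the normalization of $(1,t,\dots,t^h)$. After scaling, Assumption B holds with $\bar D=\sum_jf_j\bar D_j/\sqrt{h+1}$ and noise level $\sigma/\sqrt{h+1}$. Moreover, $L$ is at most $\sqrt d+1$ times the length of $f$.

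Normalization does not increase lengths outside the open unit ball. So $f$ has length at most $h$ on $[0,1]$. Writing $f$ as the normalization of $(t^{-h},\dots,t^{-1},1)$ shows that it has length at most $h/t$ on $[t,\infty)$. Apply Theorem 2.10. □

## 3 Economic Interpretations

The economy studied in [5] has several production processes and $q$ kinds of labor. In our notation, each column of a matrix $M(t)$ lists the outputs of a process less its inputs, with the inputs marked up by the rate of profit. The corresponding column of $C(t)\ge0$ lists its labor requirements, and $b(t)$ is the demand. For wages $w>0$, a cost-minimizing plan solves

$$\min\{w^TC(t)x: M(t)x-s=b(t),\ x\ge0,\ s\ge0\}.$$

A process is in $B$ exactly when it is operated in such a plan at some positive wages. A multiplier $(v,w)$ is a system of prices $-v$ and wages $w$ at which no process earns extra profit. Roughly, a marginal process just covers its costs at some equilibrium prices and wages, although it could be closed without requiring more of any kind of labor.

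**Theorem 3.1.** *Suppose the data converge to an economy in which every process uses some labor and $Mx>0$ for some $x\ge0$. If no process or surplus variable is marginal in the limit, then the set of processes operated in a cost-minimizing plan at some positive wages stabilizes.*

*Proof.* In the limit, $[M\ {-I}]$ has full row rank and a positive null vector. So the origin is interior to $Q_2$ and to $Q_1$. For small $\epsilon>0$, the vector $(-\epsilon\mathbf 1,\mathbf 1)$ strictly separates $Q_3$ from the origin. The limit is therefore well-posed, and Theorem 2.2(b) applies. □

This allows damped business cycles and discrete shocks, which the determinant assumption can exclude. If markets must clear exactly, there are no surplus variables, and Theorem 2.10 applies to Gaussian perturbations of $(M,b,C)$. The expected number of changes in the set of usable processes, per unit of variation, is then polynomial in $1/\sigma$ and the numbers of goods, processes and kinds of labor.

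## 4 Sharpness Results

We show that Theorem 2.10 cannot be obtained by waiting for the determinants or the sub-partitions to stabilize. Let $m=k+1$ and $n=q=2k+1$. For $t\ge1$, let $\bar D(t)$ have $C=I$ and the constraints

$$x_j+x_{k+j}=1\quad(j\in[k]),\qquad x_n=1/t .$$

Put $\sigma=k^{-4}$ and $D(t)=\bar D(t)+\sigma\Xi$.

**Theorem 4.1.** *For large $k$, with probability at least $1/2$, both of the following hold. The optimal partition is constant from time $k^{O(1)}$ on. The family of sub-partitions changes after time $e^{k/8}$, and the determinant assumption fails for every $T\le e^{k/8}$.*

*Proof.* Since $L([t,\infty))=1/t$, Theorem 2.10 gives the first statement with probability at least $0.99$.

With probability $1-o(1)$, every entry of $\Xi$ is at most $k$ in absolute value. Assume this for the moment. Call $X\subseteq[2k]$ a transversal if it contains exactly one of $j$ and $k+j$ for each $j\in[k]$. The basis $X\cup\{n\}$ has matrix $I+O(k^{-2})$ in the row-sum and column-sum norms. Its basic solution has coordinates $1+O(k^{-2})$ on $X$ for all $t\ge1$. For the weight equal to $1$ on the basis and $2$ elsewhere, its reduced costs are $1+O(k^{-2})$. So $X\cup\{n\}$ is a sub-partition exactly when the basic value of $x_n$ is positive.

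Let $x^X$ solve the first $k$ perturbed equations with support $X$. Let $\xi$ and $\xi_0$ be the entries of $\Xi$ in the last rows of $A$ and $b$. Elimination shows that the basic value of $x_n$ has the sign of $1/t-\sigma Y_X$, where $Y_X=\xi^Tx^X-\xi_0$. If $0<Y_X<ke^{-k/8}$, this sub-partition disappears at time $1/(\sigma Y_X)>e^{k/8}$, and a nonconstant minor vanishes then.

By Hoeffding's inequality, a transversal shares more than $3k/4$ elements with at most a fraction $e^{-k/8}$ of all transversals. Greedy selection gives $N=\lceil e^{k/8}\rceil$ transversals with pairwise intersections of size at most $3k/4$.

Now condition only on the noise in the first $k$ equations, subject to the bound above. The selected $Y_X$ are centered Gaussians with covariances $|X\cap X'|+O(1)$. Their variances are $(1+o(1))k$, and their correlations have absolute value at most $3/4+o(1)$. Let $Z$ count those in $(0,k/N)$. The one- and two-dimensional Gaussian densities give

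$$\mathbb EZ=(1+o(1))\sqrt{k/2\pi},\qquad\mathbb EZ(Z-1)\le\bigl(4/\sqrt7+o(1)\bigr)(\mathbb EZ)^2 .$$

Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\sqrt7/4-o(1)$, which exceeds $0.6$ for large $k$. Subtracting the exceptional probabilities completes the proof. □

The linear dependence on $L$ in Theorem 2.10 is best possible. Perturb the program $\min\{x_1+x_2:x_1-x_2=1/t,\ x\ge0\}$. With probability bounded below, the entries of $A$ and $C$ keep their signs. Independently, the right-hand side changes sign after time $t\ge1/\sigma$ with probability of order $1/(\sigma t)$, and then the partition changes.

Noise is also necessary for a polynomial stabilization time. Minimize $x_{k+1}+x_{k+2}$ over $x\ge0$ subject to

$$x_1=1,\qquad\tfrac12x_{j+1}=x_j\quad(j<k),\qquad x_k/t+x_{k+1}-x_{k+2}=1 .$$

For $t\ge1$ the entries lie in $[-1,1]$ and the remaining variation is $1/t$. The partition nevertheless changes at $t=2^{k-1}$.

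## 5 Conclusion

Along a continuous path, the multiple objective optimal partition can change only at ill-posed data or when a variable is marginal. This gives stabilization under a strictly weaker hypothesis than the determinant assumption. For bounded data under Gaussian noise, the expected number of changes per unit of variation is polynomial for any number of objectives, although the sub-partitions can keep changing for an exponential time.

We have not tried to optimize the exponent $16$. The proof perturbs every entry of the data, and it remains open whether a similar bound holds when a prescribed pattern of zeros is preserved.

## References

[1] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*. Second edition, Cambridge University Press, 1999.

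[4] L. Cayton, R. Herring, A. Holder, J. Holzer, C. Nightingale, and T. Stohs. Asymptotic sign-solvability, multiple objective linear programming, and the nonsubstitution theorem. *Mathematical Methods of Operations Research*, 64:541–555, 2006.

[5] L. Cayton and J. Holzer. Asymptotic multiple objective linear programming. Manuscript, Trinity University, August 2002.

[6] D. Dadush and S. Huiberts. A friendly smoothed analysis of the simplex method. *SIAM Journal on Computing*, 49, 2020.

[7] J. Dunagan, D. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 126:315–350, 2011.

[8] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32, 1995.

[9] M. Ehrgott. *Multicriteria Optimization*. Springer, 2000.

[10] H. Federer. *Geometric Measure Theory*. Springer, 1969.

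[11] J.-R. Hasfura-Buenaga, A. Holder, and J. Stuart. The asymptotic optimal partition and extensions of the nonsubstitution theorem. *Linear Algebra and its Applications*, 394:145–167, 2005.

[12] A. Holder. Partitioning multiple objective optimal solutions with applications in radiotherapy design. *Optimization and Engineering*, 7, 2006.

[13] R. Jeroslow. Asymptotic linear programming. *Operations Research*, 21, 1973.

[14] C. Michini and Y. Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.

[15] K. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 1980.

[16] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 2009.

[17] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

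[18] L. V. Thuan and D. T. Luc. On sensitivity in linear multiobjective programming. *Journal of Optimization Theory and Applications*, 107, 2000.
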